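# The price of truncating a deflation space in the conjugate gradient algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the deflated conjugate gradient algorithm is applied to a sequence of symmetric positive definite systems, a space $Z$ gathered from earlier iterations is repeatedly cut down to $k$ vectors. We determine the worst-case cost of this step in exact arithmetic. We measure a deflation space by the ratio of $\|A\|_2$ to the smallest nonzero eigenvalue of the deflated matrix, and let $\kappa_*$ be this ratio for the best $k$-dimensional subspace of $Z$. The worst case is $\kappa_*^2$ for Ritz vectors and about $\kappa_*^3$ for singular vectors. For harmonic Ritz vectors, the customary choice, it is infinite once $\kappa_*\ge2$. No deterministic rule that sees only $Z$, $AZ$, and $\|A\|_2$ can guarantee less than $(\kappa_*+\sqrt{\kappa_*^2+8\kappa_*})^2/16$, and we give a rule that attains this value. With $N$ block products instead of one, the best guarantee is of order $\kappa_*+\kappa_*^2/N^2$.

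**Key words.** conjugate gradient, deflation, subspace recycling, harmonic Ritz vectors, truncation

**AMS subject classifications.** 65F10, 65F15

## 1. Introduction

Deflation accelerates the conjugate gradient (CG) algorithm by solving exactly on a small subspace $W$ [16]. Saad, Yeung, Erhel, and Guyomarc'h [18] showed how to carry $W$ along a sequence of right-hand sides. After each system, their Algorithm 5.3 appends $l$ search directions to $W$, which gives a larger space $Z$. It then returns to dimension $k$ by keeping the harmonic Ritz vectors of $Z$ closest to zero, following Morgan [14]. This step is now standard in recycling methods [17, 19]. Ritz vectors [10] and singular vectors [1] have also been used for it.

All these truncations aim at eigenvectors. However, the vectors are kept in order to deflate, and a space can deflate optimally without being invariant. We therefore ask how well the retained vectors deflate, compared with the best $k$ vectors that were available in $Z$.

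Let $\kappa(W)$ be the largest eigenvalue of $A$ divided by the smallest nonzero eigenvalue of the deflated matrix. Let $\kappa_*$ be its minimum over the $k$-dimensional subspaces of $Z$. The *worst case* of a truncation is the supremum of $\kappa(W)$ over all $A$ and $Z$ with prescribed $\kappa_*>1$, $k$, and $\dim Z>k$. We obtain the following values.

| Truncation | Worst case | For $\kappa_*=100$ (rounded) |
|---|---|---|
| Harmonic Ritz vectors | $\kappa_*/(2-\kappa_*)$ if $\kappa_*<2$, otherwise $\infty$ | $\infty$ |
| Singular vectors | between $\kappa_*^3-\kappa_*^2$ and $\kappa_*^3$ | 990,001 |
| Ritz vectors | $\kappa_*^2$ | 10,000 |
| Algorithm 4.1 below | $\Phi(\kappa_*)$ | 2,599 |

Here

$$\Phi(\kappa_*)=\tfrac1{16}\Big(\kappa_*+\sqrt{\kappa_*^2+8\kappa_*}\Big)^2. \tag{1.1}$$

The last line is optimal among all deterministic rules that use $Z$, $AZ$, and $\|A\|_2$. Thus no such rule can avoid squaring the condition number, up to a factor of about four, and the customary rule can do arbitrarily worse. We also show that $N$ block products reduce the optimal guarantee to order $\kappa_*+\kappa_*^2/N^2$.

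The closest earlier analysis is that of Kahl and Rittich [13]. They bound $\kappa(W)$ through the angle between $W$ and an invariant subspace; see also [8] for perturbed matrices. Vecharynski [21] bounds the angles of harmonic Ritz vectors. Both bounds involve the condition number of the undeflated matrix, and ours do not. Truncations that are optimal for other objectives are given in [5, 7].

When all of $A$ is known, choosing the best $W$ is a width problem [9], or a rank-constrained approximation problem for $A^{-1/2}$, which is solved in greater generality by Sou and Rantzer [20]. A factor of two is achieved by the method of [4], but this requires $Z^TA^{-1}Z$. To our knowledge, the worst cases above have not been determined before, and no lower bound was known for the information that a recycling method holds.

## 2. The best subspace

Let $A\in\mathbf R^{n\times n}$ be symmetric positive definite (SPD), with eigenvalues $\lambda_1\le\cdots\le\lambda_n$. We scale $A$ so that $\lambda_n=1$. A matrix with independent columns and its range are denoted by the same letter. Unmarked norms, distances, and orthogonality are Euclidean. As in [18], define

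$$H=I-W(W^TAW)^{-1}W^TA,\qquad B=AH=H^TAH.$$

The matrix $B$ has null space $W$, and

$$x^TBx=\min_{w\in W}\|x-w\|_A^2, \tag{2.1}$$

so that $0\le B\le A$. Let $\mu(W)$ be its smallest nonzero eigenvalue, and put $\kappa(W)=1/\mu(W)$. This is an upper bound for the effective condition number of $B$. The two are equal in the examples of sections 3 and 5.

Deflated-CG is CG applied to $B$ [18, Theorem 4.6]. Hence

$$\|x_*-x_j\|_A\le \|x_*-x_0\|_A\Big/\,C_j\Big(\frac{\kappa(W)+1}{\kappa(W)-1}\Big), \tag{2.2}$$

where $C_j$ is the Chebyshev polynomial of the first kind. From (2.1) we get the characterization

$$\mu(W)=\max\{t:\ x^TAx\ge t\,\mathrm{dist}(x,W)^2\ \text{ for all }x\}, \tag{2.3}$$

which is also Theorem 3.4 of [13]. In particular, $\mu(W)$ does not decrease when $W$ is enlarged, or when $A$ is increased in the semidefinite order. Since $B\le A$, we have $\mu(W)\le\lambda_{k+1}$ when $\dim W=k$.

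Now fix a space $Z$ of dimension $m$, with $k<m<n$, and set

$$\tau=\min\{\mu(Z),\lambda_{k+1}\}. \tag{2.4}$$

In orthonormal bases of $Z$ and $Z^\perp$, write

$$A=\begin{bmatrix}T&R^T\\R&D\end{bmatrix},\qquad S=T-R^T(D-\tau I)^+R, \tag{2.5}$$

where $+$ denotes the pseudoinverse. The following statement belongs to the theory of [20]. We include a direct proof.

**THEOREM 2.1.** *The maximum of $\mu(W)$ over the $k$-dimensional subspaces of $Z$ is $\tau$, so that $\kappa_*=1/\tau$. It is attained by the eigenvectors of $S$ for its $k$ smallest eigenvalues.*

*Proof.* We have seen that $\mu(W)\le\tau$. Write $x=(x_1,x_2)$ according to (2.5). By (2.3), the form $x^TAx-\tau\|x_2\|^2$ is nonnegative. Therefore $D-\tau I\ge0$, its range contains that of $R$, and $S\ge0$. With $X=(D-\tau I)^+R$,

$$x^TAx-\tau\|x_2\|^2=x_1^TSx_1+(x_2+Xx_1)^T(D-\tau I)(x_2+Xx_1).$$

Thus $A-\tau I$ is congruent to $(S-\tau I)\oplus(D-\tau I)$. Since $\lambda_{k+1}\ge\tau$, at most $k$ eigenvalues of $S$ lie below $\tau$. For the stated $W$ we then have $x_1^TSx_1\ge\tau\,\mathrm{dist}(x_1,W)^2$, and

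$$x^TAx\ge\tau\|x_2\|^2+\tau\,\mathrm{dist}(x_1,W)^2=\tau\,\mathrm{dist}(x,W)^2.\qquad∎$$

So truncation is free in hindsight: if $Z$ deflates as well as $k$ exact eigenvectors do, then so do $k$ suitable vectors of $Z$. The obstacle is that the products $AZ$ reveal $T$ and $R$, but not $D$.

## 3. Three classical truncations

The Ritz, singular vector, and harmonic truncations keep the eigenvectors for the $k$ smallest eigenvalues of the respective pencils

$$(Z^TAZ,\ Z^TZ),\qquad (Z^TA^2Z,\ Z^TZ),\qquad (Z^TA^2Z,\ Z^TAZ).$$

By the Courant–Fischer theorem, the discarded eigenvalues are at least $\lambda_{k+1}$, $\lambda_{k+1}^2$, and $\lambda_{k+1}$, respectively.

The harmonic vectors are the eigenvectors of $T+T^{-1}R^TR$. The residual $R$ enters this matrix and $S$ with opposite signs. A large residual counts against a vector in the harmonic truncation, whereas in (2.5) it counts in its favor.

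The next lemma shows that any loss is witnessed by a single discarded vector.

**LEMMA 3.1.** *Let $W\subset Z$ and suppose that $\mu:=\mu(W)<t\le\mu(Z)$. Let $x$ be a unit eigenvector of $B$ for $\mu$. The orthogonal projection of $x$ onto $Z$ has the form $az$, where $a>0$ and $z$ is a unit vector in $Z\cap W^\perp$. With $\theta=z^TBz$,*

$$\mu-\mu^2a^2/\theta\ge t(1-a^2), \tag{3.1}$$

$$\theta\le\mu/t,\qquad \|Bz\|^2\le(1+\mu-t)\,\theta. \tag{3.2}$$

*Proof.* By (2.1) and (2.3), $y^TBy\ge t\,\mathrm{dist}(y,Z)^2$ for all $y$. Taking $y=x$ shows that $a\ne0$. Since $x\perp W$ and $W\subset Z$, we have $z\perp W$. Taking $y=x-(\mu a/\theta)z$ gives (3.1).

If $a=1$, then $\theta=\mu\le\mu/t$. Otherwise $z-ax$ is a nonzero vector orthogonal to $x$ and to $W$, and

$$0<\theta-\mu a^2=(z-ax)^TB(z-ax)\le1-a^2.$$

Then (3.1) gives $\mu(\theta-\mu a^2)/\theta\ge t(\theta-\mu a^2)$, so again $\theta\le\mu/t$.

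Finally, $(I-B)(B-\mu I)\ge0$ on $W^\perp$. Hence $\|Bz\|^2\le(1+\mu)\theta-\mu\le(1+\mu-t)\theta$. ∎

**PROPOSITION 3.2.** *Let $0\le k<m$, $t=\mu(Z)$, and $\mu=\mu(W)$. Let $\theta_{k+1}$ be the $(k+1)$st smallest Ritz value of $Z$. Then*

$$\mu\ge t\,\theta_{k+1}\ge t\,\lambda_{k+1}\qquad\text{for the Ritz truncation}, \tag{3.3}$$

$$\mu(1+\mu-t)\ge t\,\lambda_{k+1}^2\qquad\text{for the singular vector truncation}, \tag{3.4}$$

$$\mu\ge t+\lambda_{k+1}-1\qquad\text{for the harmonic truncation}. \tag{3.5}$$

*Proof.* All three are clear if $\mu=t$. Otherwise take $z$ from Lemma 3.1 and put $v=Hz\in Z$. Then $v$ is $A$-orthogonal to $W$, and

$$v-z\in W,\qquad \|v\|\ge1,\qquad Av=Bz,\qquad v^TAv=\theta.$$

For the Ritz and harmonic truncations, $v$ is a combination of the discarded eigenvectors of the pencil. This gives $\theta\ge\theta_{k+1}$ in the first case and $\|Bz\|^2\ge\lambda_{k+1}\theta$ in the second. For the singular vector truncation, $z$ is such a combination and $Az\perp AW$. Therefore $\|Bz\|^2=\|Av\|^2\ge\|Az\|^2\ge\lambda_{k+1}^2$. Now apply (3.2) in each case. ∎

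Inequality (3.5) can also be read as an instance of Aronszajn's inequality [3, Chapter III]. A single family of examples shows that none of the three bounds can be improved.

**THEOREM 3.3.** *Let $1\le k<m$ and $\kappa_*>1$.*

(a) *The worst case of the Ritz truncation is $\kappa_*^2$.*

(b) *The worst case of the singular vector truncation is the positive root $K$ of $K^2=\kappa_*^2(\kappa_*-1)K+\kappa_*^3$. This root lies between $\kappa_*^3-\kappa_*^2$ and $\kappa_*^3$.*

(c) *The worst case of the harmonic truncation is $\kappa_*/(2-\kappa_*)$ if $\kappa_*<2$, and is infinite if $\kappa_*\ge2$.*

*Proof.* Since $t\ge\tau$ and $\lambda_{k+1}\ge\tau$, Proposition 3.2 gives, respectively,

$$\mu\ge\tau^2,\qquad \mu(1+\mu-\tau)\ge\tau^3,\qquad \mu\ge2\tau-1. \tag{3.6}$$

These are the stated upper bounds for $1/\mu$. In (b), the root $\mu=1/K$ of the corresponding equality lies in $(0,\tau)$, which gives the two estimates for $K$.

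For the converse, let $k=1$, $m=2$, and $0<\lambda<\tau$. Take

$$A=\mathrm{diag}(\lambda,1,\tau,1),\qquad z=(\sqrt{1-\omega},\sqrt\omega,0,0)^T,\qquad Z=[z,e_3], \tag{3.7}$$

where $\omega\in(0,1)$ is chosen so that $z^TAz=\lambda/\tau$. Deflating $z$ from the leading block of order two leaves the eigenvalue $\lambda/(z^TAz)=\tau$. Hence $\mu(Z)=\lambda_2=\tau$. Moreover,

$$\|Az\|^2=(1+\lambda)z^TAz-\lambda=\lambda(1+\lambda-\tau)/\tau.$$

Both $z$ and $e_3$ are eigenvectors of all three pencils. The eigenvalues belonging to $z$ are

$$\lambda/\tau,\qquad \lambda(1+\lambda-\tau)/\tau,\qquad 1+\lambda-\tau,$$

and those belonging to $e_3$ are $\tau$, $\tau^2$, and $\tau$. So a truncation keeps $e_3$ whenever $\mu=\lambda$ satisfies its inequality in (3.6) strictly. In that case $\kappa(W)=1/\lambda$. Letting $\lambda$ decrease to its infimum proves sharpness.

For general $k$ and $m$, append $k-1$ coordinates with eigenvalue $\lambda$ and $m-k-1$ coordinates with eigenvalue 1, and include all of them in $Z$. ∎

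## 4. The Radau truncation

Since $D$ is unknown, we replace $A$ by the largest matrix compatible with the data and apply Theorem 2.1 to that matrix. Suppose that $AZ,\dots,A^NZ$ are known. The case $N=1$ is the one that arises in [18]. Let $Y=\mathrm{span}\{Z,AZ,\dots,A^{N-1}Z\}$ and $C=I-A$, and define

$$\hat A=I-CY(Y^TCY)^+Y^TC. \tag{4.1}$$

The subtracted term equals $C^{1/2}\Pi C^{1/2}$, where $\Pi$ is the orthogonal projector onto $C^{1/2}Y$. Consequently,

$$A\le\hat A\le I,\qquad \hat AY=AY. \tag{4.2}$$

This extremal completion is classical [6]. It underlies Gauss–Radau quadrature with a node at the top of the spectrum [11] and is closely related to Lehmann's bounds [2]. Hats will denote quantities computed from $\hat A$.

**ALGORITHM 4.1.** Radau truncation.

1. *Form $\hat A$ by (4.1) on the space $Y+AY$. It is the identity on the orthogonal complement.*
2. *Compute $\hat\tau=\min\{\hat\mu(Z),\hat\lambda_{k+1}\}$.*
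3. *Form $\hat S$ by (2.5), with $\hat A$ and $\hat\tau$ in place of $A$ and $\tau$.*
4. *Let $W\subset Z$ be spanned by the eigenvectors of $\hat S$ for its $k$ smallest eigenvalues.*

The algorithm requires no knowledge of $\kappa_*$ or of the lower end of the spectrum.

**THEOREM 4.2.** *Let $\kappa_*>1$. For every $N\ge1$, the space returned by Algorithm 4.1 satisfies $\kappa(W)\le\Phi(\kappa_*)$ and*

$$\sqrt{\kappa(W)}\le\sqrt{\kappa_*}+\frac{\kappa_*}{2N}. \tag{4.3}$$

*Proof.* Since $\Phi(\kappa_*)>\kappa_*$, we may assume that $\mu=\mu(W)<\tau$. By (4.2) and Theorem 2.1, $\hat\mu(W)=\hat\tau\ge\tau$. Thus $\tau I\le\hat B\le I$ on $W^\perp$.

Take $x,z,a,\theta$ from Lemma 3.1 with $t=\tau$. Since $\hat AW=AW$, we have $\hat B-B=\hat A-A$, and this difference vanishes on $Y$. Also, $B^jz\in Y$ for $j<N$, because $By=AHy$ and $Hy\in y+W$. Therefore

$$B^jz=\hat B^jz,\qquad 0\le j\le N. \tag{4.4}$$

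For the first bound we use only $j=1$. It gives $\theta\ge\tau$, and the inequality $(I-\hat B)(\hat B-\tau I)\ge0$ on $W^\perp$ gives

$$\|(B-\theta I)z\|^2\le(\theta-\tau)(1-\theta).$$

The vector $(B-\theta I)z$ is orthogonal to $z$, so its inner product with $x-az$ is $a(\mu-\theta)$. By the Cauchy–Schwarz inequality,

$$a^2(\theta-\mu)^2\le(1-a^2)(\theta-\tau)(1-\theta).$$

In particular, $a<1$. On the other hand, (3.1) can be written as

$$\mu a^2(\theta-\mu)\ge(\tau-\mu)\,\theta\,(1-a^2).$$

Eliminating $a$ yields $\mu(\theta-\tau)(1-\theta)\ge(\tau-\mu)\theta(\theta-\mu)$. After expansion, this is the first inequality in

$$\mu\theta(1+2\tau-\mu)\ge\tau(\theta^2+\mu)\ge2\tau\theta\sqrt\mu.$$

Dividing by $\theta\sqrt\mu$, we obtain $\sqrt\mu\,(1-\mu)\ge2\tau(1-\sqrt\mu)$, that is,

$$\mu+\sqrt\mu\ge2\tau. \tag{4.5}$$

This is equivalent to $1/\mu\le\Phi(\kappa_*)$.

For the second bound, let $p(\xi)=C_N\big((1+\tau-2\xi)/(1-\tau)\big)$. By (4.4),

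$$a\,p(\mu)=x^Tp(B)z=x^Tp(\hat B)z\le1.$$

Since $C_N(1+y)\ge1+N^2y$ for $y\ge0$, it follows that $a^{-2}\ge1+4N^2(\tau-\mu)$. By (3.1), $\tau-\mu\le\tau a^2$. Together these give $4N^2(\tau-\mu)^2\le\mu$, or $\tau\le\mu+\sqrt\mu/(2N)$. Hence

$$\kappa(W)\le\kappa_*+\frac{\kappa_*}{2N}\sqrt{\kappa(W)},$$

which implies (4.3). ∎

## 5. Lower bounds for all rules

By an *$N$-product rule* we mean any map that receives $Z,AZ,\dots,A^NZ$ and returns a subspace $W$. It may also be told $k$, $\lambda_n$, and $\kappa_*$. To strengthen the lower bounds, we let $W$ be any subspace of $\mathbf R^n$ of dimension less than $m$. It need not lie in $Z$, and it may have more than $k$ dimensions.

The proof uses a resisting oracle, in the manner of [15]. All directions of $Z$ look alike, and a small eigenvalue is placed behind one that the rule neglects.

**LEMMA 5.1.** *Let $J$ be symmetric tridiagonal with indices $0,\dots,N$, and suppose that $\tau I\le J\le I$. Let $\delta>0$ be such that $J_\delta=J-\delta e_Ne_N^T$ is SPD and satisfies $\mu(e_0)=\tau$. Let $\eta$ be the smallest eigenvalue of $J_\delta$.*

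*Then, for $1\le k<m$ and every deterministic $N$-product rule, there are $A$ and $Z$ with $\kappa_*=1/\tau$ and $\kappa(W)\ge1/\eta$. For a randomized rule that returns $k$ vectors, there are such $A$ and $Z$ for which the expectation of $\kappa(W)$ is at least $(1-k/m)/\eta$.*

*Proof.* For a unit vector $u\in\mathbf R^m$, set

$$A_u=\big(J\otimes I_m-\delta\,e_Ne_N^T\otimes uu^T\big)\oplus I_m,\qquad Z=e_0\otimes\mathbf R^m.$$

This matrix is an orthogonal sum of $J_\delta$, of $m-1$ copies of $J$, and of $I_m$. The space $Z$ splits accordingly. Hence $\lambda_n=1$ and $\mu(Z)=\tau$. By interlacing, $\lambda_2\ge\tau$, and so $\kappa_*=1/\tau$.

Since $J$ is tridiagonal, the products $A_u^jZ$ with $j\le N$ do not depend on $u$. Neither, then, does $W$.

Let $\xi$ be a unit eigenvector of $J_\delta$ for $\eta$. The requirement $\xi\otimes u\perp W$ imposes fewer than $m$ linear conditions, so some unit $u$ satisfies it. Then $\xi\otimes u$ is an eigenvector of both $A_u$ and $B$, with eigenvalue $\eta$.

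In the randomized case, let $u$ range over an orthonormal basis of $\mathbf R^m$. The squared norms of the projections of the vectors $\xi\otimes u$ onto $W$ sum to at most $k$. So for one of these $u$, the expectation of $\mathrm{dist}(\xi\otimes u,W)^2$ is at least $1-k/m$. Now apply (2.3). ∎

**THEOREM 5.2.** *Let $1\le k<m$ and $\kappa_*>1$.*

(a) *Every deterministic one-product rule has worst case at least $\Phi(\kappa_*)$. Hence Algorithm 4.1 is optimal for $N=1$.*

(b) *If $\kappa_*\ge2N+1$, every deterministic $N$-product rule has worst case at least*

$$\kappa_*+\frac{\kappa_*(\kappa_*-1)}{4N(N+1)}. \tag{5.1}$$

*For randomized rules that return $k$ vectors, both bounds hold in expectation after multiplication by $1-k/m$.*

*Proof.* (a) Let $\rho\in(0,1)$ solve $\rho^2+\rho=2\tau$. Then $\rho^2<\tau<\rho$ and $\rho^{-2}=\Phi(\kappa_*)$. Take

$$J=\begin{bmatrix}\rho&\beta\\ \beta&1+\tau-\rho\end{bmatrix},\qquad \beta^2=(\rho-\tau)(1-\rho),\qquad \delta=\frac{\tau(1-\rho)}\rho. \tag{5.2}$$

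The matrix $J$ has trace $1+\tau$ and determinant $\tau$, so its eigenvalues are $\tau$ and 1. The matrix $J_\delta$ has determinant $\rho\tau$ and trace $\rho^2+(1+\rho)/2$, so its eigenvalues are $\rho^2$ and $(1+\rho)/2$. Deflating $e_0$ from it leaves the eigenvalue $\det J_\delta/\rho=\tau$. Thus Lemma 5.1 applies with $\eta=\rho^2$.

(b) Define

$$c_j=(N+1-j)(N-j),\qquad d_0=(\kappa_*-1)(N+1),\qquad d_j=4(N+1-j)^2\quad(1\le j\le N),$$

and the quadratic forms

$$E(y)=\sum_{j=0}^{N-1}c_j(y_{j+1}-y_j)^2,\qquad Q(y)=\sum_{j=0}^Nd_jy_j^2.$$

We have $d_j=2(c_{j-1}+c_j)$ for $j\ge1$. The assumption on $\kappa_*$ gives $d_0\ge2c_0$. Hence $0\le E\le Q$.

Let $J$ be the matrix of $\tau Q+(1-\tau)E$ in the coordinates $\sqrt{d_j}\,y_j$. It is tridiagonal, and $\tau I\le J\le I$. Let $J_\delta$ be the matrix of

$$F(y)=\tau Q(y)+(1-\tau)E(y)-(1-\tau)y_N^2.$$

Since $\tau d_0=(1-\tau)(N+1)$,

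$$F(y)-\tau\sum_{j\ge1}d_jy_j^2=(1-\tau)\big[(N+1)y_0^2+E(y)-y_N^2\big].$$

Now $y_N=y_0+\sum_{j<N}(y_{j+1}-y_j)$ and $1/(N+1)+\sum_{j<N}1/c_j=1$. By the Cauchy–Schwarz inequality, the bracket is nonnegative. It vanishes for $y_j=1/(N+1-j)$. As also $F(e_0)>0$, the matrix $J_\delta$ is SPD, and (2.3) gives $\mu(e_0)=\tau$.

At the same vector $y$ we have $F(y)=4N\tau$ and $Q(y)=4N+(\kappa_*-1)/(N+1)$. Therefore $1/\eta\ge Q(y)/F(y)$, which is (5.1). ∎

For rules that select $k$ vectors from $Z$, the bound $\kappa(W)\ge\kappa_*$ always holds. Together with (4.3) and (5.1), this shows that the optimal guarantee is within absolute constant factors of $\kappa_*+\kappa_*^2/N^2$ for all $N$. To lose only a constant factor, on the order of $\sqrt{\kappa_*}$ block products are necessary and sufficient.

A condition number can overstate the effect of a few small eigenvalues. The next result shows that here the loss appears in the actual errors, over a number of steps proportional to $k$.

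**THEOREM 5.3.** *Let $m\ge2k$, $\kappa_*>1$, and $1\le j\le k\sqrt{\kappa_*}$. For every deterministic one-product rule that returns $k$ vectors, there are $A$ and $Z$ with this value of $\kappa_*$, and a right-hand side, for which Deflated-CG satisfies*

$$\|x_*-x_j\|_A\ge\|x_*-x_0\|_A\Big/\,C_j\Big(\frac{\Phi(\kappa_*)+1}{\Phi(\kappa_*)-1}\Big)>0.$$

*With Algorithm 4.1, the error never exceeds this bound.*

*Proof.* The last statement follows from (2.2) and Theorem 4.2. For the first, take $J,\delta,\rho$ from (5.2). Let

$$t_i=\rho^2+(1-\rho^2)\sin^2\frac{i\pi}{2j},\qquad 0\le i\le j,$$

be the extreme points of the Chebyshev polynomial on $[\rho^2,1]$. If $t_i<\tau$, then $(i/j)^2\le\sin^2(i\pi/2j)<\tau$, and so $i<k$. The points below $\tau$ are therefore $t_0,\dots,t_{c-1}$, with $1\le c\le k$.

By continuity, for each $i<c$ there is $\delta_i\in(0,\delta]$ such that $J_{\delta_i}$ has smallest eigenvalue $t_i$. We take $\delta_0=\delta$. Let $\xi_i$ be a corresponding unit eigenvector. For orthonormal $u_0,\dots,u_{c-1}\in\mathbf R^m$, set

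$$A=\Big(J\otimes I_m-e_1e_1^T\otimes\sum_{i<c}\delta_iu_iu_i^T\Big)\oplus A',\qquad Z=e_0\otimes\mathbf R^m,$$

where $A'$ is diagonal and contains each of $t_c,\dots,t_j$ exactly $k+1$ times. As in Lemma 5.1, $\mu(Z)=\tau\le\lambda_{k+1}$, and $W$ does not depend on the $u_i$.

Choose the $u_i$ one after another so that $\xi_i\otimes u_i\perp W$. Each choice is subject to at most $2k-1$ linear conditions, so this is possible. Now every $t_i$ has a unit eigenvector $y_i$ of $A$ orthogonal to $W$. For a right-hand side in their span and $x_0=0$, Deflated-CG coincides with CG.

We finish with the usual choice of weights [12]. Let $\ell_i$ be the values at zero of the Lagrange basis polynomials for the nodes $t_i$, and take $b=\sum_i\sqrt{t_i|\ell_i|}\,y_i$. Then $\|x_*\|_A^2=L:=\sum_i|\ell_i|$. The residual polynomial $p$ at step $j$ satisfies $\sum_i\ell_ip(t_i)=p(0)=1$. Hence

$$\|x_*-x_j\|_A^2=\sum_i|\ell_i|\,p(t_i)^2\ge1/L.$$

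Since the $\ell_i$ alternate in sign, $L=C_j\big((1+\rho^2)/(1-\rho^2)\big)$. ∎

## 6. Systems with multiple right-hand sides

We return to Algorithm 5.3 of [18]. There $W^{(s+1)}$ is a truncation of $Z^{(s)}=[W^{(s)},P_l^{(s)}]$, where $P_l^{(s)}$ holds the first $l$ search directions for the $s$th system.

The space (3.7) is produced by this algorithm. Take $k=l=1$, zero initial guesses, $b^{(1)}=z$, and $b^{(2)}=e_3$. Then $W^{(2)}=[z]$ is an optimal deflation space. If $\tau\le1/2$, the next refinement gives $W^{(3)}=[e_3]$, which leaves the condition number of $A$ unchanged. One refinement has thus lost the entire factor $\lambda_{k+1}/\lambda_1$.

This does not require a special second right-hand side. The experiments in [18] use Gaussian right-hand sides, and the same loss can occur for those.

**PROPOSITION 6.1.** *Fix $0<\lambda<\tau<1/2$ and $l\ge1$. Let $A=\mathrm{diag}(\lambda,1)\oplus A_1$, where $A_1$ is diagonal with $n-2$ equally spaced entries from $\tau$ to $1-\tau$. Let $k=1$ and $W^{(s)}=[z]$, with $z$ as in (3.7) padded with zeros, so that $\kappa(W^{(s)})=\lambda_n/\lambda_2=1/\tau$. Let $b^{(s)}$ be standard Gaussian, and start from the Galerkin approximation in $W^{(s)}$.*

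*With the harmonic truncation, $\kappa(W^{(s+1)})\to1/\lambda$ in probability as $n\to\infty$. With the Ritz truncation, $\kappa(W^{(s+1)})\le1/\tau^2$ always.*

*Proof.* The last statement follows from (3.3). For the first, partition vectors like $A$. Then $H=H_0\oplus I$ and $B=B_0\oplus A_1$. The initial residual is $(g,b_1)$, where $B_0g=\tau g$ and the distribution of $g$ does not depend on $n$. The first $l$ search directions span the vectors

$$p=\big(q(\tau)H_0g,\ q(A_1)b_1\big),\qquad \deg q<l.$$

By the law of large numbers, the quadratic form $n^{-1}\|q(A_1)b_1\|^2$ converges in probability to the mean of $q^2$ over $[\tau,1-\tau]$. This limit is positive definite on polynomials of degree less than $l$. So, uniformly in $p$, the first block of $p$ has norm $o(1)\|p\|$. Here and below, $o(1)$ is meant in probability.

It follows that the smallest harmonic Ritz value satisfies $h\le1-\tau+o(1)$. Write the corresponding vector as $w=\gamma z+p$. We have $z^T(A^2-hA)w=0$ and $z^TAp=0$, and therefore

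$$\gamma\,\frac\lambda\tau\,(1+\lambda-\tau-h)=-z^TA^2p=o(1)\|p\|.$$

Thus $\gamma=o(1)\|p\|$ and $e_1^Tw=o(1)\|w\|$. By (2.3),

$$1/\lambda\ge\kappa(w)\ge\mathrm{dist}(e_1,\mathrm{span}\{w\})^2/\lambda=(1-o(1))/\lambda.\qquad∎$$

With Ritz vectors, the losses also cannot accumulate indefinitely.

**PROPOSITION 6.2.** *Use the Ritz truncation, with fixed $k$, in Algorithm 5.3 of [18]. For arbitrary right-hand sides and all $s'\ge s\ge2$,*

$$\kappa(W^{(s+1)})\le\frac{\lambda_n}{\lambda_{k+1}}\,\kappa(W^{(s)}),\qquad \kappa(W^{(s')})\le\frac{\lambda_n}{\lambda_{k+1}}\,\kappa(W^{(s)})^k.$$

*Proof.* The first bound follows from (3.3) and $W^{(s)}\subset Z^{(s)}$.

Let $\theta_1^{(s)}\le\dots\le\theta_k^{(s)}$ be the Ritz values of $W^{(s)}$. By the Courant–Fischer theorem, they do not increase with $s$. Apply (3.3) to the truncation of $W^{(s)}$ to $i-1$ vectors. The resulting value of $\mu$ is at most $\lambda_i$, so $\theta_i^{(s)}\le\kappa(W^{(s)})\lambda_i$.

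By the Schur determinant formula, $\det A$ is the product of the $\theta_i^{(s')}$ and of the nonzero eigenvalues of the matrix $B$ for $W^{(s')}$. The $i$th smallest of the latter is at most $\lambda_{k+i}$. Hence

$$\frac{\lambda_{k+1}}{\mu(W^{(s')})}\le\prod_{i=1}^k\frac{\theta_i^{(s')}}{\lambda_i}\le\kappa(W^{(s)})^k.\qquad∎$$

## 7. Practical considerations

For $N=1$, Algorithm 4.1 needs the matrices $Z^TAZ$ and $Z^TA^2Z$, which are supplied by Theorem 5.2 of [18], together with $Z^TZ$. In an orthonormal basis of $Z$, these determine $T$ and $R^TR=Z^TA^2Z-T^2$. The completion is $\hat D=I-R(I-T)^+R^T$, so the remaining work involves matrices of order at most $2m$.

The matrix $Z^TZ$ costs no further long inner products. The residuals are orthogonal to each other and to $W$, the CG recurrence expresses the search directions in terms of the residuals and $W$, and $W^TW$ is inherited from the previous truncation. With a preconditioner $M=LL^T$, all results apply to $L^{-1}AL^{-T}$, and the same remarks hold for $Z^TMZ$.

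In practice $\lambda_n$ is replaced by an upper bound $\sigma$. The proof of Theorem 4.2 uses only $A\le I$, so its bounds remain valid with $\sigma/\mu(W)$ and $\sigma/\tau$ in place of $\kappa(W)$ and $\kappa_*$. Even a poor $\sigma$ is safe. The inequality $\theta\ge\tau$ in that proof still holds, and (3.2) then gives the Ritz guarantee $\kappa(W)\le\kappa_*^2$.

The results have three limitations.

- They are worst-case statements in exact arithmetic. They do not say that harmonic vectors usually perform poorly, and we report no experiments.
- The lower bounds concern rules that use the stated products. They do not cover rules that extract further information from the CG steps after the first $l$.
- At most $k$ eigenvalues of $B$ lie below $\tau$. In runs much longer than those of Theorem 5.3, the loss therefore appears as a delay rather than as a permanently slower rate.

## 8. Conclusion

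A space $Z$ always contains $k$ vectors that deflate as well as $Z$ itself, up to the limit set by $\lambda_{k+1}$. These vectors cannot in general be identified from $Z$ and $AZ$. The best deterministic guarantee from these data and $\|A\|_2$ is $\Phi(\kappa_*)\approx\kappa_*^2/4$, and the Radau truncation attains it. Ritz vectors come within a factor of four of this guarantee without any spectral information, and singular vectors cube the condition number. Harmonic Ritz vectors have no guarantee in terms of $\kappa_*$ once $\kappa_*\ge2$, and a single harmonic refinement can discard an optimal deflation space.
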